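\documentclass{amsart}

\usepackage{geometry}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\tr}{tr}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cp}{\mathrm{cp}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\CP}{\mathrm{CP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{The limits of pivoted Gaussian elimination for Lipschitz kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a positive definite Lipschitz kernel on a $d$-dimensional domain, the Cholesky algorithm with complete pivoting converges uniformly at the rate $\mathcal O(n^{-1/d})$. We study what remains of this when positive definiteness is dropped and the pivots may be chosen in any way at all. For kernels of H\"older smoothness $s>d/2$, we prove that the best worst-case error attainable in $n$ steps has exact order $n^{1/2-s/d}$. Complete pivoting attains this order, so it is optimal among all pivoting strategies. The lower bound holds for symmetric kernels and for every rank-reducing method, including pivoted QR, the truncated singular value decomposition, and oversampled skeletons with a truncated pseudoinverse core. Its proof constructs a smooth oblique projection whose trace falls by the same amount at every step. When $s=d/2$ is an integer, complete pivoting still reaches every tolerance, with exact worst-case rate $(\log n)^{-1/4}$, and no rank-reducing method beats $(\log n)^{-1/2}$. In all other cases there is one kernel on which every such method fails. For Lipschitz kernels, the rate of complete pivoting is therefore $n^{-1/2}$ if $d=1$ and $(\log n)^{-1/4}$ if $d=2$, while for $d\ge3$ no pivoting strategy is guaranteed to converge.
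\end{abstract}

\maketitle

\section{Introduction}

Gaussian elimination builds a low-rank approximation of a kernel out of the kernel's own rows and columns. In this role it drives adaptive cross approximation~\cite{Beb} and Chebfun2~\cite{TT13}, and on symmetric positive definite (SPD) kernels it becomes the pivoted Cholesky algorithm. Much work has gone into choosing the pivots: greedily, by maximizing a volume, or at random. This paper is about how much any such choice can achieve.

Let $\Omega=[0,1]^d$ and let $K:\Omega\times\Omega\to\R$ be continuous. Starting from $R_0=K$, step $k$ picks a pivot $(x_k,y_k)$ with $R_{k-1}(x_k,y_k)\neq0$ and forms the residual
\begin{equation}\label{eq:GE}
R_k(x,y)=R_{k-1}(x,y)-\frac{R_{k-1}(x,y_k)R_{k-1}(x_k,y)}{R_{k-1}(x_k,y_k)}.
\end{equation}
The process stops if the residual vanishes. \emph{Complete pivoting} picks a maximizer of $|R_{k-1}|$. The step~\eqref{eq:GE} is a special case of Wedderburn's rank reduction~\cite{CFG}, which picks finite signed measures $\mu_k,\nu_k$ on $\Omega$ that make the denominator below nonzero, and forms
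\begin{equation}\label{eq:W}
R_k(x,y)=R_{k-1}(x,y)-\frac{\int R_{k-1}(x,z)\,d\nu_k(z)\,\int R_{k-1}(z,y)\,d\mu_k(z)}{\iint R_{k-1}(z,z')\,d\mu_k(z)\,d\nu_k(z')}.
\end{equation}
We call any sequence of such steps a \emph{rank-reducing method}. Point masses give~\eqref{eq:GE}. Other measures give pivoted QR, the truncated singular value decomposition (SVD), and oversampled skeletons (see Section~\ref{sec:other}).

The question is how small the supremum norm $\|R_n\|_\infty$ can be made when $K$ has limited smoothness. Write $s=r+\alpha$ with an integer $r\ge0$ and $0<\alpha\le1$, and for a $C^r$ function on $\R^{2d}$ set
\[
\|K\|_{(s)}=\max_{|\beta|\le r}\|\partial^\beta K\|_\infty+\max_{|\beta|=r}\,\sup_{z\ne z'}\frac{|\partial^\beta K(z)-\partial^\beta K(z')|}{\|z-z'\|^\alpha}.
\]
Let $\mathcal K^s$ consist of the restrictions to $\Omega\times\Omega$ of functions with $\|K\|_{(s)}\le1$. Thus $s=1$ means Lipschitz and $s=2$ means $C^{1,1}$. By polynomial approximation, every $K\in\mathcal K^s$ is within $\mathcal O(n^{-s/d})$ of some kernel of rank $n$.

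Geometric convergence of complete pivoting was first proved for kernels that are analytic in a large enough region~\cite{CKM,TT15}. Jeong, Townsend, and Wang~\cite{JTW} showed that it attains the rate $n^{-s/d}$ on SPD kernels for $s=1$ and $s=2$. Their proof relies on the diagonal of the residual decreasing at every step, which fails for indefinite kernels. For general kernels with $d=1$, Gilles~\cite{Gil} bounded the smallest of the first $n$ residuals by $\mathcal O(n^{1/2-s})$, which is larger by a factor $\sqrt n$. The standard quasi-optimality bounds for other strategies lose more against the best rank-$n$ error: a factor $(n+1)^2$ for maximum volume pivoting~\cite{GT,Sch}, and a factor $4n$ with oversampling~\cite{OZ}. Ullrich~\cite{Ull} refines these bounds and gives matrices on which $(n+1)^2$ is sharp up to a constant. Those matrices do not show that anything is lost on a smoothness class. For $s>d/2$ we know of no earlier result that rules out a pivoting strategy with the full rate $n^{-s/d}$.

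\subsection{Our contributions}
Let $\opt_n(K)$ be the infimum of $\|R_k\|_\infty$ over all $k\le n$ and all rank-reducing methods, with the measures chosen in full knowledge of $K$. Let $\cp_n(K)$ be $\min_{k\le n}\|R_k\|_\infty$ under complete pivoting, with the supremum taken over the ways of breaking ties. The minimum over $k$ is natural because residuals can grow substantially~\cite{SU} and an implementation stops as soon as its tolerance is met. Define the worst-case errors
\[
\OPT_n=\sup_{K\in\mathcal K^s}\opt_n(K)\ \le\ \CP_n=\sup_{K\in\mathcal K^s}\cp_n(K).
\]
We call the pair $(s,d)$ \emph{smooth} if $s>d/2$, \emph{critical} if $s=d/2$ is an integer, and \emph{rough} otherwise. Throughout, $n\ge2$. The positive constants $c,C$ and those implicit in $\asymp$ depend only on $s$ and $d$.

\subsection*{Contribution 1}
Our main result is that the factor $\sqrt n$ cannot be removed by any choice of pivots, or by any other rank-reducing method. In the smooth case (see Theorems~\ref{thm:lower} and~\ref{thm:optimal}),
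\[
\OPT_n\asymp\CP_n\asymp n^{1/2-s/d}.
\]
In the rough case a single kernel has $\opt_n(K)\ge c$ for all $n$. The kernels that give these lower bounds are symmetric. Hence it is definiteness, and not symmetry or the pivot rule, that produces the rates of~\cite{JTW}, and giving it up costs exactly $d/2$ derivatives.

\subsection*{Contribution 2}
The critical case includes Lipschitz kernels on planar domains, and here the estimate $n^{1/2-s/d}$ says nothing. We prove (see Theorems~\ref{thm:lower}, \ref{thm:critupper}, and~\ref{thm:critlower})
\[
c\,(\log n)^{-1/2}\le\OPT_n\le\CP_n\asymp(\log n)^{-1/4}.
\]
This is the only case in which we do not determine the order of $\OPT_n$. Table~\ref{tab:lip} collects the results for $s=1$.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
 & $d=1$ & $d=2$ & $d\ge3$\\
\hline
SPD kernels, upper bound of~\cite{JTW} & $n^{-1}$ & $n^{-1/2}$ & $n^{-1/d}$\\
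All kernels, complete pivoting & $n^{-1/2}$ & $(\log n)^{-1/4}$ & $1$\\
All kernels, best pivots & $n^{-1/2}$ & $(\log n)^{-1/2}$ to $(\log n)^{-1/4}$ & $1$\\
\hline
\end{tabular}
\medskip
\caption{Order of the worst-case error on Lipschitz kernels.}
\label{tab:lip}
\end{table}

\subsection*{Contribution 3}
Problem 153 of the Scottish Book, due to Mazur, asks whether each continuous kernel is a uniform limit of linear combinations of its crosses $K(x,b)K(a,y)$. We determine for which classes $\mathcal K^s$ this holds, including the threshold $s=d/2$ (see Corollary~\ref{cor:mazur}). For Lipschitz kernels it holds exactly when $d\le2$. We also give a matrix version of the lower bound (see Corollary~\ref{cor:matrix}).

\subsection{Structure of the paper}
Section~\ref{sec:trace} identifies a quantity that all pivots change by the same amount. Section~\ref{sec:lower} builds kernels that exploit it. Section~\ref{sec:upper} proves the matching upper bound, and Section~\ref{sec:critical} treats the critical case. Sections~\ref{sec:other} and~\ref{sec:consequences} cover other algorithms and consequences, and Section~\ref{sec:conclusion} lists what remains open.

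\section{Lower bound on the residual in terms of the trace}\label{sec:trace}

A bound that holds for all pivots cannot come from following the residual entry by entry. We follow its trace instead. For continuous kernels write
\[
(P\circ P')(x,y)=\int_\Omega P(x,z)P'(z,y)\,dz,\qquad \tr P=\int_\Omega P(x,x)\,dx,
\]
and note that $\|P\|_\infty\ge|\tr P|$.

\begin{lemma}\label{lem:trace}
Let $P$ be a continuous kernel with $P\circ P=\lambda P$ for some $\lambda\in\R$. The residuals of any rank-reducing method applied to $P$ satisfy
\[
R_k\circ R_k=\lambda R_k,\qquad \tr R_k=\tr P-k\lambda .
\]
\end{lemma}
\begin{proof}
By induction it suffices to treat one step from a kernel $R$ with $R\circ R=\lambda R$. The step subtracts $S(x,y)=u(x)v(y)/p$, where $u=\int R(\cdot,z)\,d\nu(z)$, $v=\int R(z,\cdot)\,d\mu(z)$, and $p$ is the denominator in~\eqref{eq:W}. Fubini's theorem gives
\[
\int_\Omega R(x,z)u(z)\,dz=\lambda u(x),\qquad \int_\Omega v(z)R(z,y)\,dz=\lambda v(y),\qquad \int_\Omega v(z)u(z)\,dz=\lambda p.
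\]
Hence $R\circ S=S\circ R=S\circ S=\lambda S$ and $\tr S=\lambda$. In particular $(R-S)\circ(R-S)=\lambda(R-S)$.
\end{proof}

To obtain symmetric examples, let $\tau x=(1,\dots,1)-x$. For a continuous function $P$ on $\R^{2d}$ that is supported in $[0,\frac12]^{2d}$, define the symmetric kernel
\begin{equation}\label{eq:sym}
P^{\mathrm{sym}}(x,y)=P(x,\tau y)+P(y,\tau x),\qquad\text{so that}\qquad \|P^{\mathrm{sym}}\|_{(s)}\le2\|P\|_{(s)}.
\end{equation}

\begin{lemma}\label{lem:sym}
If in addition $P\circ P=\lambda P$ with $\lambda\ge0$ and $\tr P=1$, then $\opt_n(P^{\mathrm{sym}})\ge2-n\lambda$.
\end{lemma}
\begin{proof}
Substituting $\tau y$ for $y$ does not change $\opt_n$, and it turns $P^{\mathrm{sym}}$ into $\tilde P(x,y)=P(x,y)+P(\tau y,\tau x)$. The two terms are supported in $[0,\frac12]^{2d}$ and $[\frac12,1]^{2d}$, so their compositions with each other vanish. Thus $\tilde P\circ\tilde P=\lambda\tilde P$ and $\tr\tilde P=2$. Now apply Lemma~\ref{lem:trace}.
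\end{proof}

\section{On the convergence of Gaussian elimination with any pivoting strategy}\label{sec:lower}

We now need a projection of rank $N\ge n$, scaled to have trace one, whose kernel is as smooth as possible. Familiar orthogonal projections, such as the Dirichlet kernel, have a ridge of height $1$ and width $N^{-1/d}$ along the diagonal, and they only give the bound $n^{-s/d}$. We construct an oblique projection whose features of width $N^{-1/d}$ have height $N^{-1/2}$.

The idea of passing a trace through blocks of doubling size, and of making the blocks small by oscillating signs, comes from the counterexamples to the approximation problem of Enflo~\cite{Enf} and Davie~\cite{Dav}. Davie's construction yields an infinite matrix with square zero and nonzero trace. Here the chain is weighted so that it closes up into an exact projection of finite rank, which is what produces a rate. We also use explicit signs in place of random ones, which avoids a logarithmic loss.

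\subsection{Incoherent orthogonal matrices}
We use the standard device of twisting a Hadamard matrix by a quadratic form, as for Kerdock codes~\cite{CCKS}. For integers $\kappa\ge1$ and $j\ge0$, define the orthogonal matrix
\[
U_{\kappa,j}=\big[\,2^{-j/2}(-1)^{u\cdot v+\omega_\kappa(v)}\,\big]_{u,v\in\{0,1\}^j},\qquad \omega_\kappa(v)=\sum_{i=1}^{j-\kappa}v_iv_{i+\kappa}.
\]
For a bit $b$, let $vb$ be the string $v$ with $b$ appended. Let $J_b$ be the $2^j\times2^{j+1}$ matrix with ones in the positions $(v,vb)$ and zeros elsewhere. We write $\|\cdot\|_{\max}$ for the largest modulus of an entry.

\begin{lemma}\label{lem:incoherent}
Let $\kappa\neq\kappa'$ and $\kappa^*=\max\{\kappa,\kappa'\}$. Then
\[
\|U_{\kappa,j}U_{\kappa',j}^\top\|_{\max}\le2^{(\kappa^*-j)/2},\qquad \|U_{\kappa,j}J_bU_{\kappa',j+1}^\top\|_{\max}\le2^{(\kappa^*-j)/2}.
\]
\end{lemma}
\begin{proof}
We work modulo $2$ in the exponents. The difference $\omega_{\kappa'}(vb)-\omega_{\kappa'}(v)$ is linear in $v$. So each entry of either matrix has modulus at most $2^{-j}|\Sigma|$, where $\Sigma=\sum_{v\in\{0,1\}^j}(-1)^{\omega(v)}$ and $\omega$ is $\omega_\kappa+\omega_{\kappa'}$ plus an affine function. We have
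\[
\Sigma^2=\sum_h\sum_v(-1)^{\omega(v+h)+\omega(v)}.
\]
The exponent is affine in $v$, and the inner sum vanishes unless
\[
h_{i-\kappa}+h_{i+\kappa}+h_{i-\kappa'}+h_{i+\kappa'}=0,\qquad 1\le i\le j,
\]
where entries with index outside $\{1,\dots,j\}$ are zero. The $i$th equation determines $h_{i+\kappa^*}$ from earlier entries, so there are at most $2^{\kappa^*}$ solutions. Hence $\Sigma^2\le2^{j+\kappa^*}$.
\end{proof}

\subsection{A projection matrix with small entries}
Fix $m\ge1$ and let $N=2^{m+1}-1$. Put $j(0)=0$, $j(\ell)=\lceil\ell/4\rceil-1$ for $\ell\ge1$, and $n_\ell=2^{j(\ell)}$.

\begin{lemma}\label{lem:matrix}
There is a real block matrix $T=[T_{\ell\ell'}]_{\ell,\ell'=0}^{4m}$, with $T_{\ell\ell'}$ of size $n_\ell\times n_{\ell'}$, such that
\begin{enumerate}
\item[(a)] $T^2=T/N$ and $\tr T=1$;
\item[(b)] $T_{\ell\ell'}=0$ unless $1\le|\ell-\ell'|\le7$ or $\ell=\ell'=0$;
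\item[(c)] $\|T_{\ell\ell'}\|_{\max}\le Cn_\ell^{-3/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Index the standard basis vectors $e_v$ of $\R^N$ by the binary strings $v$ of length $|v|\le m$, which form a binary tree with root $\emptyset$. Let $a_j=(2^{m-j+1}-1)/N$ be the fraction of the tree that descends from a given vertex of depth $j$, that vertex included. Then
\[
a_0=1,\qquad a_{m+1}=0,\qquad 0\le a_j\le2^{-j},\qquad a_j-2a_{j+1}=1/N\quad(0\le j\le m).
\]
For each $0\le j<m$, label the four indices $\ell=4j+1,\dots,4j+4$ by the four pairs $(b,\sigma)\in\{0,1\}\times\{\pm1\}$, and set
\[
f_{\ell,v}=e_{vb}+\sigma e_v,\qquad g_{\ell,v}=\tfrac12a_{j+1}(e_{vb}-\sigma e_v),\qquad v\in\{0,1\}^j.
\]
For $\ell=0$ set $f_{0,\emptyset}=g_{0,\emptyset}=e_\emptyset$. Summing over $\sigma$ cancels the mixed terms, so
\[
\sum_{\ell,v}f_{\ell,v}g_{\ell,v}^\top
=e_\emptyset e_\emptyset^\top+\sum_{|v|<m}\sum_{b}a_{|v|+1}\big(e_{vb}e_{vb}^\top-e_ve_v^\top\big)
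=\sum_{|v|\le m}(a_{|v|}-2a_{|v|+1})\,e_ve_v^\top=\frac1NI.
\]
Therefore the matrix $\tilde T$ with entries $\tilde T_{\ell\ell'}(v,v')=g_{\ell,v}^\top f_{\ell',v'}$ satisfies (a).

The vectors with index $\ell\ge1$ involve only the depths $j(\ell)$ and $j(\ell)+1$, and those with index $0$ involve only the root. So $\tilde T_{\ell\ell'}=0$ if $|j(\ell)-j(\ell')|\ge2$, and also whenever $|\ell-\ell'|\ge8$. For $\ell\ge1$ we have $(e_{vb}-\sigma e_v)^\top(e_{v'b}+\sigma e_{v'})=0$ for all $v,v'$, so $\tilde T_{\ell\ell}=0$. Thus $\tilde T$ satisfies (b).

Write $j=j(\ell)$ and $j'=j(\ell')$, and let $b,b'$ be the bits in the labels of $\ell,\ell'$. By the definitions, each nonzero block has the form
\[
\tilde T_{\ell\ell'}=\gamma I\quad(j'=j),\qquad \tilde T_{\ell\ell'}=\gamma J_b\quad(j'=j+1),\qquad \tilde T_{\ell\ell'}=\gamma J_{b'}^\top\quad(j'=j-1),
\]
with a scalar $|\gamma|\le2^{-j}$. Let $U_\ell=U_{\kappa(\ell),j(\ell)}$ with $\kappa(\ell)=1+(\ell\bmod8)$, and define $T_{\ell\ell'}=U_\ell\tilde T_{\ell\ell'}U_{\ell'}^\top$. This block diagonal orthogonal similarity preserves (a) and (b). If $1\le|\ell-\ell'|\le7$, then $\kappa(\ell)\ne\kappa(\ell')$, and Lemma~\ref{lem:incoherent} gives $\|T_{\ell\ell'}\|_{\max}\le2^{-j}2^{(9-j)/2}$. Since $T_{00}=1$, this proves (c).
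\end{proof}

\subsection{From the matrix to a kernel}
We realize $T$ in an orthonormal system of localized functions. By Daubechies~\cite{Dau}, there are an integer $B$ and a real function $\psi\in C^{r+1}(\R)$ supported in $[0,B]$ such that the functions $2^{k/2}\psi(2^kx-i)$, $k,i\in\Z$, are orthonormal. Let $\Psi(x)=B^{d/2}\prod_{i=1}^d\psi(Bx_i)$. For a cube $Q=z+[0,h]^d$, put $\Psi_Q(x)=h^{-d/2}\Psi((x-z)/h)$. Then $\Psi_Q$ and its derivatives up to order $r+1$ vanish outside the interior of $Q$. As $Q$ ranges over the dyadic subcubes of a fixed cube, the functions $\Psi_Q$ are orthonormal.

\begin{lemma}\label{lem:kernel}
For each $m\ge1$ there are $P\in C^{r+1}(\R^{2d})$ supported in $[0,\frac12]^{2d}$ and $0<\lambda\le1/N$ such that $P\circ P=\lambda P$, $\tr P=1$, and
\[
\|P\|_{(s)}\le\begin{cases}CN^{s/d-1/2}&\text{in the smooth case},\\ C\sqrt m&\text{in the critical case},\\ C&\text{in the rough case}.\end{cases}
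\]
\end{lemma}
\begin{proof}
To each row $(\ell,u)$ of $T$ assign its own dyadic subcube $Q_{\ell,u}$ of $[0,1]^d$, of side $2^{-\lceil j(\ell)/d\rceil-3}\asymp n_\ell^{-1/d}$. This is possible because at most $4d+1\le8^d$ values of $\ell$ share a side length, and each of them needs at most a fraction $8^{-d}$ of the cubes of that size.

Let $q\ge1$ be an integer. Choose congruent cubes $D_i\subset[0,\frac12]^d$, $i\in\Z/q\Z$, with disjoint interiors and side $\asymp q^{-1/d}$. Let $\Psi_{i,\ell,u}=\Psi_Q$, where $Q$ is the rescaled copy of $Q_{\ell,u}$ in $D_i$. These functions are orthonormal. Define $P=\sum_{\ell,\ell'}P_{\ell\ell'}$ with
\[
P_{\ell\ell'}(x,y)=\frac1q\sum_{i\in\Z/q\Z}\ \sum_{u,u'}T_{\ell\ell'}(u,u')\,\Psi_{i+\ell^2,\ell,u}(x)\,\Psi_{i+(\ell')^2,\ell',u'}(y).
\]
The map $(i,\ell,u)\mapsto(i+\ell^2,\ell,u)$ is a bijection, so $P$ represents a direct sum of $q$ copies of $T/q$. By Lemma~\ref{lem:matrix}(a), $P\circ P=P/(qN)$ and $\tr P=1$.

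The terms of a single $P_{\ell\ell'}$ are supported in boxes with disjoint interiors and sides $\asymp(qn_\ell)^{-1/d}$. By Lemma~\ref{lem:matrix}(c), their height is at most $Cq^{-1}n_\ell^{-3/2}\cdot qn_\ell$. Consequently
\begin{equation}\label{eq:deriv}
\|\partial^\beta P_{\ell\ell'}\|_\infty\le Cn_\ell^{-1/2}(qn_\ell)^{|\beta|/d},\qquad|\beta|\le r+1.
\end{equation}

\emph{Smooth and rough cases.} Take $q=1$. For $|\beta|=r$ and $\|z-z'\|=\varepsilon$, the bound~\eqref{eq:deriv} gives
\begin{equation}\label{eq:holder}
|\partial^\beta P_{\ell\ell'}(z)-\partial^\beta P_{\ell\ell'}(z')|\le Cn_\ell^{s/d-1/2}\min\big\{n_\ell^{-\alpha/d},\ \varepsilon\,n_\ell^{(1-\alpha)/d}\big\}.
\end{equation}
The minimum is at most $\varepsilon^\alpha$, so $\|P_{\ell\ell'}\|_{(s)}\le Cn_\ell^{s/d-1/2}$. Each value $n_\ell=2^j$, $j<m$, occurs in a bounded number of nonzero blocks. Summing a geometric series proves the claim for $s\neq d/2$.

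If $s=d/2$ is not an integer, then $\alpha=1/2$ and $r<d/2$. The bounds~\eqref{eq:deriv} with $|\beta|\le r$ then have a bounded sum. The right-hand sides of~\eqref{eq:holder} decay geometrically on both sides of $n_\ell=\varepsilon^{-d}$, so their sum is at most $C\varepsilon^\alpha$.

\emph{Critical case.} Take $q=64m$. For $1\le|w|\le7$, the kernel $P_{\ell,\ell+w}$ is supported on the boxes $D_i\times D_{i'}$ with $i'-i\equiv2w\ell+w^2\pmod q$. For fixed $w$, these residues are distinct for distinct $\ell\in[0,4m]$, because $2|w|\cdot4m<q$. By Lemma~\ref{lem:matrix}(b), the only other nonzero block is $P_{00}$. So at any point at most $15$ of the functions $\partial^\beta P_{\ell\ell'}$ are nonzero. As $r+1=d/2$, the bound~\eqref{eq:deriv} yields $\|\partial^\beta P\|_\infty\le C\sqrt q$ for all $|\beta|\le r+1$.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $n\ge2$ there is a symmetric kernel $K\in\mathcal K^s$ on which every rank-reducing method, and so Gaussian elimination with every pivoting strategy, satisfies
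\[
\min_{k\le n}\|R_k\|_\infty\ge\begin{cases}c\,n^{1/2-s/d}&\text{in the smooth case},\\ c\,(\log n)^{-1/2}&\text{in the critical case},\\ c&\text{in the rough case}.\end{cases}
\]
In the rough case $K$ can be chosen independently of $n$.
\end{theorem}
\begin{proof}
Let $m\ge1$ be minimal with $N\ge n$, so that $N\le3n$ and $m\le C\log n$. For $P$ as in Lemma~\ref{lem:kernel}, Lemma~\ref{lem:sym} gives $\opt_n(P^{\mathrm{sym}})\ge1$. Take $K=P^{\mathrm{sym}}/\|P^{\mathrm{sym}}\|_{(s)}$.

In the rough case the norms $\|P\|_{(s)}$ stay bounded as $m\to\infty$. By the Arzel\`a--Ascoli theorem a subsequence converges in $C^r$ to a kernel $P_\infty$, and since $\lambda\to0$,
\begin{equation}\label{eq:nilpotent}
\|P_\infty\|_{(s)}\le C,\qquad P_\infty\circ P_\infty=0,\qquad\tr P_\infty=1.
\end{equation}
Lemma~\ref{lem:sym} with $\lambda=0$ gives $\opt_n(P_\infty^{\mathrm{sym}})\ge2$ for all $n$.
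\end{proof}

These kernels vanish outside $\Omega\times\Omega$. After rescaling, the theorem therefore holds on any compact domain with nonempty interior, with constants that depend on the domain.

\section{On the optimality of complete pivoting}\label{sec:upper}

The upper bound in the smooth case follows the determinant method of Gilles~\cite{Gil}, who proved it for $d=1$. We include a proof for all $d$, since the next section refines it. Let $\Delta_k(K)$ be the maximum of $|\det A|^{1/k}$ over all sample matrices $A=[K(x_a,y_b)]_{a,b=1}^k$.

\begin{lemma}[Gilles~\cite{Gil}]\label{lem:det}
For $1\le k\le n$ we have $\cp_n(K)\le\Delta_k(K)$.
\end{lemma}
\begin{proof}
If the process stops before step $k$, the minimum is zero. Otherwise the product of the first $k$ pivot values is the determinant of the matrix sampled at the pivots. Under complete pivoting these values have moduli $\|R_0\|_\infty,\dots,\|R_{k-1}\|_\infty$.
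\end{proof}

We use two standard tools. The first is the set of singular value inequalities~\cite[Thm.~3.3.16]{HJ}
\begin{equation}\label{eq:sv}
\sigma_{a+b-1}(X+Y)\le\sigma_a(X)+\sigma_b(Y),\qquad\sigma_{a+b-1}(XY)\le\sigma_a(X)\sigma_b(Y),
\end{equation}
together with $\sigma_a(X)\le a^{-1/2}\|X\|_F$.

The second is trigonometric approximation. After multiplying by a fixed cutoff and periodizing, we may regard $K\in\mathcal K^s$ as a $2\pi$-periodic function with $\|K\|_{(s)}\le C$ and Fourier coefficients $\hat K(\zeta)$, $\zeta=(\xi,\eta)\in\Z^d\times\Z^d$. For an integer $t\ge1$, the tensor product de la Vall\'ee Poussin mean $V_tK$ satisfies, by Jackson's theorem (see~\cite{Tem}),
\begin{equation}\label{eq:vp}
V_tK(x,y)=\sum_{|\zeta|_\infty<2t}\theta_\zeta\hat K(\zeta)\,e^{\mathrm i\xi\cdot x}e^{\mathrm i\eta\cdot y},\qquad0\le\theta_\zeta\le1,\qquad\|K-V_tK\|_\infty\le Ct^{-s}.
\end{equation}

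\begin{theorem}\label{thm:optimal}
If $s>d/2$, then $\OPT_n\asymp\CP_n\asymp n^{1/2-s/d}$.
\end{theorem}
\begin{proof}
Let $K\in\mathcal K^s$, let $A$ be an $n\times n$ sample matrix, and let $1\le i\le n$. The kernel $V_tK$ has rank at most $(4t)^d$. So there is a matrix $A'$ of rank at most $i/2$ with $\|A-A'\|_{\max}\le Ci^{-s/d}$, where we take $A'=0$ if $i<2\cdot4^d$. By~\eqref{eq:sv},
\[
\sigma_i(A)\le\sigma_{\lceil i/2\rceil}(A-A')\le(2/i)^{1/2}\|A-A'\|_F\le Cn\,i^{-1/2-s/d}.
\]
Multiplying over $i$ and using $n!\ge(n/e)^n$ gives $\Delta_n(K)\le Cn^{1/2-s/d}$. Lemma~\ref{lem:det} now bounds $\CP_n$ from above, and Theorem~\ref{thm:lower} bounds $\OPT_n$ from below.
\end{proof}

\section{Error bounds for complete pivoting at the critical smoothness}\label{sec:critical}

In this section $s=d/2$ is an integer. The preceding proof now only gives $\Delta_k(K)\le C$. However, $K$ has $s$ bounded weak derivatives, so Parseval's identity gives
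\begin{equation}\label{eq:energy}
\sum_\zeta\langle\zeta\rangle^{d}\,|\hat K(\zeta)|^2\le C,\qquad\text{where }\langle\zeta\rangle=1+|\zeta|_\infty.
\end{equation}
We show that a large determinant of any given size uses up part of this sum. It follows that the determinants cannot be large for all sizes at once.

\begin{lemma}\label{lem:critdet}
Let $K\in\mathcal K^s$ and define $b_t\ge0$ by $b_t^2=t^{-d/2}\sum_{|\zeta|_\infty<2t}\langle\zeta\rangle^{3d/2}|\hat K(\zeta)|^2$. For all integers $k,t\ge1$,
\[
\Delta_k(K)\le C\Big(b_t\sqrt{t^d/k}+\sqrt{k/t^d}\Big).
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:vp}, a $k\times k$ sample matrix splits as $A=XWY^\top+H$, where $\|H\|_F\le Ckt^{-d/2}$ and, for $|\xi|_\infty,|\eta|_\infty<2t$,
\[
X_{a\xi}=\langle\xi\rangle^{-3d/8}e^{\mathrm i\xi\cdot x_a},\qquad
Y_{b\eta}=\langle\eta\rangle^{-3d/8}e^{\mathrm i\eta\cdot y_b},\qquad
W_{\xi\eta}=\langle\xi\rangle^{3d/8}\langle\eta\rangle^{3d/8}\theta_\zeta\hat K(\zeta).
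\]
Here $\|X\|_F^2=\|Y\|_F^2\le Ckt^{d/4}$ and $\|W\|_F\le t^{d/4}b_t$. Let $1\le i\le k$ and $p=\lceil i/4\rceil$, so that $i\ge4p-3$. By~\eqref{eq:sv},
\begin{align*}
\sigma_i(A)&\le\sigma_p(X)\sigma_p(W)\sigma_p(Y)+\sigma_p(H)
\le C\big(i^{-3/2}kt^{d/2}b_t+i^{-1/2}kt^{-d/2}\big)\\
&\le C(k/i)^{3/2}\Big(b_t\sqrt{t^d/k}+\sqrt{k/t^d}\Big).
\end{align*}
The geometric mean of $(k/i)^{3/2}$ over $1\le i\le k$ is at most $e^{3/2}$.
\end{proof}

\begin{theorem}\label{thm:critupper}
In the critical case, $\CP_n\le C(\log n)^{-1/4}$.
\end{theorem}
\begin{proof}
Let $K\in\mathcal K^s$. The sum of $t^{-d/2}$ over the powers of two with $2t>|\zeta|_\infty$ is at most $C\langle\zeta\rangle^{-d/2}$. So~\eqref{eq:energy} implies $\sum_{j\ge0}b_{2^j}^2\le C$.

Since $\cp_n(K)\le1$, we may assume that $m=\lfloor\log_2(n)/(2d)\rfloor\ge1$. One of the $m$ numbers $t=2^j$ with $m<j\le2m$ has $b_t\le Cm^{-1/2}$. For this $t$, put $k=\lceil t^d/\sqrt m\,\rceil$. Then $k\le t^d\le n$ and $k\asymp t^d/\sqrt m$. Lemmas~\ref{lem:det} and~\ref{lem:critdet} give $\cp_n(K)\le\Delta_k(K)\le Cm^{-1/4}$.
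\end{proof}

The exponent $1/4$ is sharp. To see this we use a matrix with small entries in which eliminating one identity block exposes a larger one.

\begin{theorem}\label{thm:critlower}
In the critical case, for each $n\ge2$ there is a symmetric $K\in\mathcal K^s$ on which complete pivoting gives $\min_{k\le n}\|R_k\|_\infty\ge c\,(\log n)^{-1/4}$, however ties are broken.
\end{theorem}
\begin{proof}
\emph{The matrix.} Let $N_\ell=2^{d\ell}$. Stack the matrices $U_{\kappa,d\ell}$, $1\le\kappa\le2^d$, into an $N_{\ell+1}\times N_\ell$ matrix $B_\ell$, whose entries are $\pm N_\ell^{-1/2}$. The matrix $B_\ell B_\ell^\top$ has unit diagonal. By Lemma~\ref{lem:incoherent}, its other entries have modulus at most $CN_\ell^{-1/2}$. Fix $\ell_0\ge1$, depending only on $d$, so that this bound is less than $1$ for $\ell\ge\ell_0$. Let $m\ge\ell_0$ be minimal with $N_m>n$, so that $m\le C\log n$.

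Let $L$ be the block lower bidiagonal matrix with levels $\ell_0\le\ell\le m$, diagonal blocks $I_{N_\ell}$, and subdiagonal blocks $B_\ell$. Denote its columns by $l_{\ell,u}$, $1\le u\le N_\ell$, and set
\[
A=\sum_{\ell,u}(-1)^\ell\,l_{\ell,u}l_{\ell,u}^\top.
\]
This matrix is symmetric and block tridiagonal, with
\[
A_{\ell_0\ell_0}=\pm I,\qquad A_{\ell+1,\ell}=\pm B_\ell,\qquad A_{\ell+1,\ell+1}=\pm(I-B_\ell B_\ell^\top).
\]
In particular $\|A_{\ell\ell'}\|_{\max}\le CN_\ell^{-1/2}$.

For a nonempty $S\subset\{1,\dots,N_\ell\}$, let $A^{\ell,S}$ be the sum of the terms $(\ell,u)$ with $u\in S$ and of all terms of higher level. Its rows and columns of level less than $\ell$ vanish. Its $(\ell,\ell)$ block is diagonal, with entries $(-1)^\ell$ on $S$ and zero elsewhere.

We claim that every other entry of $A^{\ell,S}$ has modulus less than $1$. Only the $(\ell+1,\ell+1)$ block needs checking. It equals $\pm(I-B_SB_S^\top)$, where $B_S$ consists of the columns of $B_\ell$ in $S$. Its diagonal entries have modulus $1-|S|/N_\ell<1$. Its other entries have modulus at most $|S|/N_\ell$, and if $|S|=N_\ell$ they have modulus less than $1$ by the choice of $\ell_0$.

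For $u\in S$, column $(\ell,u)$ of $A^{\ell,S}$ is $(-1)^\ell l_{\ell,u}$. So each step of complete pivoting on $A$ removes exactly one term of the lowest remaining level, and every pivot has modulus $1$.

\emph{The kernel.} Let $p=\lceil\sqrt m\,\rceil$ and $q=3p+3$, and take cubes $D_0,\dots,D_{q-1}$ as in the proof of Lemma~\ref{lem:kernel}. Put
\[
X_\ell=D_{\ell\bmod(p+2)},\qquad Y_\ell=D_{3\lfloor\ell/p\rfloor+(\ell\bmod3)}.
\]
The map $(\ell,\ell')\mapsto(X_\ell,Y_{\ell'})$ is injective on pairs with $|\ell-\ell'|\le1$. Indeed, $Y_{\ell'}$ confines $\ell$ to $p+2$ consecutive integers, then $X_\ell$ determines $\ell$, and finally $\ell'\bmod3$ determines $\ell'$.

Fix a smooth function $0\le\varphi\le1$ that is supported in $[0,1]^d$ and equals $1$ exactly at the center. Let $\varphi_{\ell,u}$ and $\varphi'_{\ell,u}$, $1\le u\le N_\ell$, be its copies of height $1$ on the dyadic subcubes of generation $\ell$ of $X_\ell$ and of $Y_\ell$, with centers $x_{\ell,u}$ and $y_{\ell,u}$. For a block tridiagonal matrix $Z$, define
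\[
F[Z](x,y)=\sum_{|\ell-\ell'|\le1}\ \sum_{u,u'}Z_{\ell\ell'}(u,u')\,\varphi_{\ell,u}(x)\,\varphi'_{\ell',u'}(y).
\]
By the injectivity above, all terms are supported in boxes with disjoint interiors. Their derivatives of order at most $s$ are bounded, for $Z=A$, by $CN_\ell^{-1/2}(qN_\ell)^{s/d}=C\sqrt q$. Hence $\|F[A]\|_{(s)}\le Cm^{1/4}$.

For the same reason, $|F[A^{\ell,S}]|$ has maximum $1$, attained only at the points $(x_{\ell,u},y_{\ell,u})$ with $u\in S$. The center of a dyadic cube is a vertex of every finer dyadic grid. So among the bumps in $x$ of level at least $\ell$, only $\varphi_{\ell,u}$ is nonzero at $x_{\ell,u}$, and likewise in $y$. The bumps of lower level do not occur in $F[A^{\ell,S}]$. Therefore an elimination step at $(x_{\ell,u},y_{\ell,u})$ is the image under $F$ of the corresponding step on the matrix. It follows that complete pivoting on $F[A]$ has $\|R_k\|_\infty=1$ for all $k\le n<N_m$.

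Finally, the two terms of $F[A]^{\mathrm{sym}}$ in~\eqref{eq:sym} occupy disjoint sets of rows and of columns. A step of complete pivoting on their sum is a step of complete pivoting on one term and leaves the other unchanged. So the residual norm remains at least $1$ for $n$ steps. Dividing by $\|F[A]^{\mathrm{sym}}\|_{(s)}\le C(\log n)^{1/4}$ finishes the proof.
\end{proof}

\section{Other pivoting strategies and other algorithms}\label{sec:other}

\subsection{Approximate complete pivoting}
Suppose that each pivot value has modulus at least $\delta\|R_{k-1}\|_\infty$ for a fixed $0<\delta\le1$, as in~\cite{Gil,JTW}. Then Lemma~\ref{lem:det} holds with an extra factor $1/\delta$, and so do the upper bounds of Theorems~\ref{thm:optimal} and~\ref{thm:critupper}. In the smooth case an inexact pivot search is therefore also optimal up to a constant.

\subsection{Maximum volume, rook, and random pivoting}
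For tuples of points $X,Y$, any skeleton $K(x,Y)K(X,Y)^{-1}K(X,y)$ is produced by~\eqref{eq:GE} once $X$ and $Y$ are suitably ordered. So Theorem~\ref{thm:lower} covers non-greedy rules such as global and local maximum volume, as well as partial and rook pivoting. For randomized rules, such as those analyzed in~\cite{DG}, it holds for every outcome.

\subsection{Oversampling, pivoted QR, and the SVD}
Let $X,Y$ be finite tuples of any length, and let $K(X,Y)=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition with all $\sigma_i>0$. The measures $\mu_i=\sum_au_i(a)\delta_{x_a}$ and $\nu_i=\sum_bv_i(b)\delta_{y_b}$ satisfy $\iint K\,d\mu_i\,d\nu_j=\sigma_i\delta_{ij}$. Hence $k$ steps of~\eqref{eq:W} subtract
\[
K(x,Y)\Big(\sum_{i\le k}\sigma_i^{-1}v_iu_i^\top\Big)K(X,y),
\]
which is the pseudoskeleton with a truncated pseudoinverse core~\cite{OZ}. If its rank is at most $n$, it obeys Theorem~\ref{thm:lower} regardless of how many rows and columns are sampled.

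Pivoted QR is~\eqref{eq:W} with $\nu_k=\delta_{y_k}$ and $d\mu_k=R_{k-1}(x,y_k)\,dx$. The truncated SVD of $K$ is~\eqref{eq:W} with the singular functions as densities. In the worst case over $\mathcal K^s$ with $s>d/2$, neither improves on complete pivoting in the supremum norm by more than a constant factor.

\section{Consequences of the lower bounds}\label{sec:consequences}

\subsection{One kernel for all ranks}
In the smooth case the kernel of Theorem~\ref{thm:lower} depends on $n$. For Gaussian elimination, a fixed kernel already forces the same exponent.

\begin{corollary}
If $s>d/2$, there is a symmetric $K\in\mathcal K^s$ on which Gaussian elimination with any pivoting strategy has $\|R_n\|_\infty\ge c\,n^{1/2-s/d}(\log n)^{-2s}$ for all $n\ge2$.
\end{corollary}
\begin{proof}
For $j\ge1$, let $K^{(j)}$ be the kernel constructed in Theorem~\ref{thm:lower} for $2^j$ steps. Choose cubes $z_j+[0,h_j]^d\subset\Omega$ with disjoint interiors and $h_j=1/(2j^2)$, and set
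\[
K(x,y)=c\sum_{j\ge1}h_j^s\,K^{(j)}\Big(\frac{x-z_j}{h_j},\frac{y-z_j}{h_j}\Big).
\]
The terms of the sum have norm at most $1$ and lie in boxes with disjoint interiors, so $K\in\mathcal K^s$ for small $c$. They occupy disjoint sets of rows and of columns, so each elimination step changes only one of them. After $n$ steps, the term with $j=\lceil\log_2n\rceil$ has undergone at most $2^j$ steps. Its residual has norm at least $c\,h_j^s2^{j(1/2-s/d)}$.
\end{proof}

\subsection{Mazur's problem}
Grothendieck~\cite{Gro} showed that Mazur's question is equivalent to the approximation problem for Banach spaces, so its answer is negative by~\cite{Dav,Enf}. In the positive direction, Borodin~\cite{Bor} reports that a best uniform rank-$n$ error of $\mathcal O(n^{-1/2-\varepsilon})$ suffices. That covers $s>d/2$, and counterexamples for $s<d/2$ are essentially contained in Davie's construction. The point of the next statement is the threshold itself, where the answer depends on the parity of $d$.

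\begin{corollary}\label{cor:mazur}
Every $K\in\mathcal K^s$ is a uniform limit of linear combinations of its crosses $K(x,b)K(a,y)$ if and only if $s>d/2$, or $s=d/2$ and $d$ is even.
\end{corollary}
\begin{proof}
Under Gaussian elimination, $K-R_k$ is a linear combination of crosses. So Theorems~\ref{thm:optimal} and~\ref{thm:critupper} give sufficiency. In the rough case, take $P_\infty$ from~\eqref{eq:nilpotent}. Each of its crosses has trace $(P_\infty\circ P_\infty)(a,b)=0$. Since $\tr P_\infty=1$, every linear combination of them is at distance at least $1$ from $P_\infty$.
\end{proof}

\subsection{A matrix counterpart}
Suppose that an $M\times M$ matrix satisfies $|A_{i,j}-A_{i,j+1}|\le1/M$ for all $i,j$. If $A$ is SPD, then the matrix bound of~\cite{JTW} shows that $n$ steps of complete pivoting leave a residual with entries at most $4/(n-1)$ in modulus. For symmetric indefinite matrices, no choice of pivots recovers this rate.

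\begin{corollary}\label{cor:matrix}
There are absolute constants $c,C_0>0$ with the following property. For $M\ge C_0n$, there is a symmetric $M\times M$ matrix with $\|A\|_{\max}\le1$ and $|A_{i,j}-A_{i,j+1}|\le1/M$ such that
\[
\|A-A_{:,J}A_{I,J}^{-1}A_{I,:}\|_{\max}\ge c\,n^{-1/2}
\]
for every nonsingular submatrix $A_{I,J}$ of order at most $n$.
\end{corollary}
\begin{proof}
Let $K$ be the kernel constructed in Theorem~\ref{thm:lower} for $s=d=1$, and let $A_{i,j}=K(i/M,j/M)$. The matrix on the left consists of the grid values of a residual $R$ of $K$ with $\|R\|_\infty\ge cn^{-1/2}$.

In each variable, $R$ lies in the span of the orthonormal functions $\Psi_{0,\ell,u}(x)$ and $\Psi_{0,\ell,u}(\tau x)$. The coefficients of index $\ell$ of a function $f$ in this span are at most $Cn_\ell^{-1/2}\|f\|_\infty$ in modulus. Therefore $\|f'\|_\infty\le C\sum_\ell n_\ell\|f\|_\infty\le Cn\|f\|_\infty$. So the largest modulus of $R$ on the grid is at least $(1-2Cn/M)\|R\|_\infty$, and we take $C_0=4C$.
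\end{proof}

\section{Conclusion}\label{sec:conclusion}

Without positive definiteness, Gaussian elimination loses a factor $\sqrt n$ on kernels of smoothness $s>d/2$, and no pivoting strategy avoids the loss. The rate $n^{1/2-s/d}$ of complete pivoting is the best that any rank-reducing method can guarantee. For Lipschitz kernels, elimination can reach every tolerance in dimensions one and two, and in general cannot in higher dimensions.

The main question we leave open is the order of $\OPT_n$ in the critical case. We have shown that it lies between $(\log n)^{-1/2}$ and $(\log n)^{-1/4}$, but we do not know whether some strategy improves on complete pivoting there. It would also be useful to find structural conditions, weaker than definiteness, that exclude oblique projections like ours and restore the rate $n^{-s/d}$.

\end{document}
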